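# The Least Informative Whitened Gaussian Mixture: Sharp Information Guarantees for Variance-Invariance-Covariance Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shwartz-Ziv et al. (2023) model a self-supervised embedding as a Gaussian mixture and relate Variance-Invariance-Covariance Regularization (VICReg) to an *upper* bound on its information content. We determine how much information the regularizer *guarantees* in that model. Consider finite Gaussian mixtures in $\mathbb R^K$ whose centered means have covariance at least $\mathrm{Id}$ and squared norms at most $M$, and whose component covariances are at most $\mathrm{Id}/s$. For $M=K$, we prove that the regular simplex uniquely minimizes the mutual information between component and sample, in every dimension and at every noise level. For larger integers $M$, we determine the infimum within a factor $1+O(1/\log M)$, uniformly in $K$ and $s$. As $M\to\infty$, it equals $(1+o(1))K\min\{s/2,(\log M)/M\}$, while the log-determinant estimate for the matching examples is $\frac K2\log(1+s)$. Both results follow from a new lower bound on the information of a Gaussian mixture in terms of the leverage scores of its means.

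## 1 Introduction

Self-supervised learning (SSL) trains an encoder to give similar outputs on different views of an input. A constant encoder does this perfectly, so some mechanism must keep the representation informative. VICReg [1] uses two penalties for this purpose: one keeps the variance of each coordinate large, and the other decorrelates the coordinates.

Information theory offers an explanation of these penalties. Shwartz-Ziv, Balestriero, Kawaguchi, Rudner and LeCun [2] approximate the output of a deterministic network by a Gaussian mixture and estimate its entropy by the log-determinant of its covariance. Their Theorem 2 states that, when the component covariances and the distances between means are bounded, a diagonal covariance maximizes this estimate. They point out that the estimate is an upper bound, so optimizing it need not optimize the entropy.

In this paper, we ask how far their argument can be strengthened. What is the best *lower* bound on information that follows from the same model, the same kinds of boundedness assumptions, and a successfully minimized regularizer? This is a minimization of a concave functional over mixtures with any number of components. For normalized embeddings it has an exact solution, which is an information-theoretic counterpart of the reverse isoperimetric inequalities of convex geometry.

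We make the following contributions, all for finite Gaussian mixtures with a common upper bound on the component covariances:

1. We prove a lower bound on information that uses only this noise bound and the leverage scores of the means. The component covariances may be unequal or singular (Section 3).
2. We show that the regular simplex is the unique least informative mixture with whitened means of equal norm. Each weighted simplex is likewise a minimizer for its own distribution of norms (Section 4.1).
3. For whitened means with squared norms at most an integer $M$, we give a lower bound and a construction that agree within a factor $1+O(1/\log M)$ (Section 4.2).
4. We extend the guarantee to nonzero regularization loss. For means of equal norm, the extension is asymptotically sharp as the effective dimension grows (Section 5).

## 2 Background & Preliminaries

Logarithms are natural. We write $g$ for a standard normal variable and $G$ for a standard normal vector, independent of everything else.

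### 2.1 The Gaussian Mixture Model of an Embedding

Let $T\in\{1,\dots,N\}$ index the data prototypes, with $\mathbb P(T=i)=\pi_i>0$. Following [2, Theorem 1], the embedding $Z\in\mathbb R^K$ satisfies
$$Z\mid T=i\ \sim\ \mathcal N(\mu_i,\Sigma_i).$$
We translate so that $\sum_i\pi_i\mu_i=0$, and write
$$S=\sum_i\pi_i\mu_i\mu_i^\top,\qquad \Sigma_Z=\operatorname{Cov}(Z)=S+\sum_i\pi_i\Sigma_i .$$

All our theorems concern $I(T;Z)$. This equals the objective $I(Z;X')$ of [2] when the views are independent given $T$ and the second view $X'$ determines $T$. The latter condition is their non-overlap hypothesis. For nonsingular components, the differential entropy is
$$H(Z)=I(T;Z)+\tfrac12\sum_i\pi_i\log\det(2\pi e\Sigma_i).$$
Replacing $H(Z)$ by the entropy of a Gaussian with covariance $\Sigma_Z$ gives the *log-determinant estimate*
$$I(T;Z)\le \tfrac12\log\det\Sigma_Z-\tfrac12\sum_i\pi_i\log\det\Sigma_i. \tag{1}$$

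### 2.2 Variance and Covariance Regularization

At the population level, with target standard deviation one and no numerical stabilizer, the two VICReg penalties are
$$v=\frac1K\sum_k\Big(1-\sqrt{(\Sigma_Z)_{kk}}\Big)_+,\qquad c=\frac1K\sum_{k\ne l}(\Sigma_Z)_{kl}^2 .$$
For $s>0$, call a mixture **$s$-whitened** if $S\succeq\mathrm{Id}$ and $\Sigma_i\preceq\mathrm{Id}/s$ for all $i$.

If $v=c=0$ and $\Sigma_i\preceq b\,\mathrm{Id}$ with $0<b<1$, then $Z/\sqrt{1-b}$ is $s$-whitened with $s=(1-b)/b$. Conversely, our extremal whitened examples have $S=\mathrm{Id}$ and $\Sigma_i=\mathrm{Id}/s$, so multiplying them by $\sqrt{1-b}$ gives $v=c=0$. Thus both the bounds and the constructions of Section 4 apply to minimizers of the regularizer.

We bound $\max_i\|\mu_i\|^2$, whereas [2] bounds $\max_{i,j}\|\mu_i-\mu_j\|^2$. The second quantity is between one and four times the first.

### 2.3 Covariance, Entropy and the Simplex

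It is known that whitening does not force high entropy. Kuang et al. [3] study non-Gaussian distributions with zero regularization loss, and Arnez and Gomez-Villa [4] decompose the slack in (1). Zhao et al. [5] observe that the uniform distribution on a cross-polytope has zero loss. That example already shows that no guarantee can exceed $\log(2K)$. Our concern is the guarantee itself, at each noise level.

Other work bounds the entropy of a given mixture through the overlaps of all pairs of components [6, 7, 8]. Without noise, lower bounds from second moments are known: for instance, $K$ pairwise independent unbiased bits have joint entropy at least $\log(K+1)$ [9, 10].

The closest mathematical precedent is geometric. Ball [11] proved a reverse isoperimetric inequality by adding one dimension and applying the Brascamp–Lieb inequality. Schmuckenschläger [12] showed that the regular simplex has the least mean width among convex bodies whose Löwner ellipsoid is the unit ball; see [13] for isotropic measures and stability. We borrow Ball's lifting. Our problem differs from the weak simplex conjecture, resolved by Mulgund [14]. There the number of signals is fixed and the simplex is the best code. Here the covariance is constrained, the number of signals is free, and the simplex is the worst.

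## 3 Information in Gaussian Mixtures: A Lower Bound from Leverage Scores

We first describe the extremal mixtures and their information (Section 3.1). We then use them to bound the information of a general mixture (Section 3.2).

### 3.1 The Information of a Simplex

Let $p\in\mathbb R^{K+1}$ be a probability vector with positive entries, and let $u=(\sqrt{p_j})_j$. The **weighted simplex** $\Delta_p$ is the mixture in $u^\perp\cong\mathbb R^K$ with
$$\pi_j=p_j,\qquad \mu_j=e_j/\sqrt{p_j}-u,\qquad \Sigma_j=\mathrm{Id}/s .$$
Its means are centered, $S=\mathrm{Id}$, and $\|\mu_j\|^2=1/p_j-1$. Adding an independent noise coordinate along $u$, translating and rescaling shows that its information is
$$I(\Delta_p)=I\big(T;\sqrt{s/p_T}\,e_T+G\big). \tag{2}$$
Uniform $p$ gives the **regular simplex**, with $\|\mu_j\|^2=K$.

We need to extend the information of the regular simplex to non-integer dimensions. Define the lognormal variable $L_a=e^{\sqrt a g-a/2}$ and its Laplace transform $\Lambda_a(t)=\mathbb E e^{-tL_a}$. For real $r\ge0$, put $n=1+r$ and
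$$\psi_s(r)=\frac{sn}{2}-\int_0^\infty\Big(\Lambda_{sn}(\lambda/n)^n-e^{-\lambda}\Big)\frac{d\lambda}{\lambda^2}. \tag{3}$$
The integral converges because the bracket is bounded and is $O(\lambda^2)$ at zero.

**Theorem 1.** *Let $s>0$.*

*(i) We have $\psi_s(0)=0$. For $r>0$, the ratio $\psi_s(r)/r$ lies in $(0,s/2]$, increases with $s$, and is nonincreasing in $r$.*

*(ii) For an integer $M\ge1$, $\psi_s(M)$ is the information of the regular simplex in $\mathbb R^M$. It is at most $\min\{sM/2,\log(M+1)\}$. As $M\to\infty$, it equals this minimum times $1-O(1/\sqrt{\log M})$, uniformly in $s$.*

*Proof.* See Appendix B. ∎

The threshold in (ii) is the classical behavior of orthogonal signaling [15]. The main content of the theorem is the monotonicity in $r$: the information per unit of variance cannot grow as the means move outward.

### 3.2 The Leverage Bound

For $\gamma>0$, let $S_\gamma$ be obtained from $S$ by raising every eigenvalue below $\gamma$ to $\gamma$. Define the regularized leverage scores and their mean by
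$$\ell_i=\mu_i^\top S_\gamma^{-1}\mu_i,\qquad K_\gamma=\sum_i\pi_i\ell_i=\sum_{k=1}^K\min\{\lambda_k(S)/\gamma,\,1\}.$$

**Theorem 2.** *For every finite Gaussian mixture with $\Sigma_i\preceq b\,\mathrm{Id}$, where $b>0$, and every $\gamma>0$,*
$$I(T;Z)\ \ge\ \sum_i\pi_i\,\psi_{\gamma/b}(\ell_i). \tag{4}$$
*If also $\|\mu_i\|^2\le\gamma M$ for all $i$, where $M>0$ is real, then*
$$I(T;Z)\ \ge\ \frac{K_\gamma}{M}\,\psi_{\gamma/b}(M). \tag{5}$$

*Proof.* See Appendices C and D. ∎

In words, a mean with leverage $\ell$ is credited with the information of a regular simplex of dimension $\ell$. Evaluating (4) takes $O(NK^2+K^3)$ operations and $N$ evaluations of one scalar function.

The proof has three steps. We first show that raising all component covariances to $b\,\mathrm{Id}$ cannot increase the information. Data processing does not give this, because the added noise depends on $T$. Next, we express the information through the Laplace transform of the mixture's likelihood ratio. The exponential turns the sum over components into a product, and we bound its expectation by the Brascamp–Lieb inequality.

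## 4 Information Guarantees for the VICReg Objective

### 4.1 Normalized Embeddings: The Exact Worst Case

A whitened mixture has $\sum_i\pi_i\|\mu_i\|^2\ge K$. The strongest possible norm bound therefore places all means on the sphere of radius $\sqrt K$.

**Theorem 3.** *Let $K\ge1$ and $s>0$, and consider finite $s$-whitened Gaussian mixtures in $\mathbb R^K$.*

*(i) If $\|\mu_i\|^2=K$ for all $i$, then*
$$I(T;Z)\ge\psi_s(K).$$
*Equality holds if and only if every $\Sigma_i$ equals $\mathrm{Id}/s$ and the distinct means are the $K+1$ vertices of a regular simplex, each with total probability $1/(K+1)$.*

*(ii) If $\|\mu_T\|$ has the same distribution as in a weighted simplex $\Delta_p$ in $\mathbb R^K$, then $I(T;Z)\ge I(\Delta_p)$.*

*Proof.* See Appendix D. ∎

Compare the regular simplex with the mixture whose means are uniform on $\{\pm1\}^K$, with the same noise. They have the same norms, the same three VICReg loss terms, and the same estimate (1), namely $\frac K2\log(1+s)$. The cube carries $K\psi_s(1)$ nats. The simplex carries $\psi_s(K)\le\log(K+1)$ nats, and Theorem 3 says that no normalized $s$-whitened mixture carries less. For $K=8192$ and $s=1$, the estimate is about $2839$ nats and the best possible guarantee is below $9.02$ nats.

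### 4.2 Bounded Embeddings

Let $\mathcal G(K,M,s)$ be the infimum of $I(T;Z)$ over finite $s$-whitened Gaussian mixtures in $\mathbb R^K$ with $\max_i\|\mu_i\|^2\le M$.

**Theorem 4.** *For all integers $M\ge K\ge1$ and all $s>0$,*
$$\frac KM\,\psi_s(M)\ \le\ \mathcal G(K,M,s)\ \le\ \frac KM\min\Big\{\psi_s(M)+1,\ \frac{sM}2\Big\}.$$
*The upper bound is witnessed by the weighted simplex with $K$ vertices of probability $1/(M+1)$. For $M\ge15$, the ratio of the two bounds is at most $1+8/\log(M+1)$. As $M\to\infty$, uniformly in $K\le M$ and $s$,*
$$\mathcal G(K,M,s)=\Big(1+O\big(1/\sqrt{\log M}\big)\Big)\,K\min\Big\{\frac s2,\ \frac{\log M}{M}\Big\}. \tag{6}$$

*Proof.* See Appendix E. ∎

Equation (6) identifies when the log-determinant argument gives a valid guarantee. As $M\to\infty$, the ratio of $\mathcal G(K,M,s)$ to $\frac K2\log(1+s)$ tends to one if and only if
$$s\le(2+o(1))\frac{\log M}{M}.$$
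At a fixed noise level, the estimate exceeds the guarantee by a factor of order $M/\log M$. Letting $M\to\infty$ with $K$ fixed shows that, without a norm bound, the guarantee is zero.

## 5 A Guarantee for Nonzero Regularization Loss

### 5.1 Approximate Whitening

Training need not drive the penalties to zero. The free parameter $\gamma$ in Theorem 2 lets us treat both small and large losses.

**Corollary 5.** *Consider a finite Gaussian mixture in $\mathbb R^K$ with $\Sigma_i\preceq b\,\mathrm{Id}$, where $b>0$.*

*(i) If $b<1$ and $\|\mu_i\|^2\le(1-b)M$ for all $i$, where $M>0$, then*
$$I(T;Z)\ge\Big(1-\frac{2v+\sqrt c/2}{1-b}\Big)\frac KM\,\psi_{(1-b)/b}(M).$$

*(ii) Suppose that $\|\mu_i\|=R>0$ for all $i$, and that $(\operatorname{tr}S)^2/\operatorname{tr}(S^2)\ge P$ for an integer $P\ge1$. Put $I_P=\psi_{R^2/(bP)}(P)$. Then $I(T;Z)\ge\frac34I_P$. As $P\to\infty$, uniformly in the other parameters,*
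$$I(T;Z)\ge\big(1-O(1/\sqrt{\log P})\big)I_P .$$
*A regular $P$-dimensional simplex of radius $R$ with noise covariance $b\,\mathrm{Id}$ satisfies these hypotheses and has information $I_P$.*

*Proof.* See Appendix E. ∎

If $S$ has unit diagonal and covariance penalty $c_S$, the ratio in (ii) is $K/(1+c_S)$. For normalized means, the penalty therefore acts by reducing the effective dimension from $K$ to $K/(1+c_S)$.

### 5.2 Comparison of Information Bounds

Take $S=\mathrm{Id}$, $\|\mu_i\|^2=K$ and $\Sigma_i=\mathrm{Id}/s$. The pairwise lower bound of Kolchinsky and Tracey [7], from the family of estimators used in [2], is
$$-\sum_i\pi_i\log\sum_j\pi_j e^{-s\|\mu_i-\mu_j\|^2/8}.$$
By Jensen's inequality, it is at most $sK/4$. The overlap bound of [6], also used in [8], has exponent $-s\|\mu_i-\mu_j\|^2/4$ and an additional term $-\frac K2\log(e/2)$. It is therefore negative when $s<\log(e/2)$.

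For $s\le2(\log K)/K$ and $K\to\infty$, our bound is $(1-o(1))sK/2$, which matches the upper bound (1) to first order. In this regime it improves on the Kolchinsky–Tracey bound by a factor of at least $2-o(1)$ for *every* such mixture, without using individual distances. At low noise, pairwise bounds can be much larger than ours on a particular mixture. By Theorem 3, no bound based only on the covariance, the norms and the noise level can be larger on this class.

## 6 Limitations

We take the Gaussian mixture model as exact and work with population covariances. We do not bound the error of this model for a particular network, and we do not claim that training finds the extremal mixtures. Our results concern the information-theoretic argument of [2] and do not address its downstream generalization bound.

Two of the extremal problems are solved only up to the stated factors. We do not know whether the weighted simplex in Theorem 4 is an exact minimizer when $M>K$, or whether the constant $3/4$ in Corollary 5 can be replaced by one.

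## 7 Conclusions

We determined how much information variance and covariance regularization can certify in the Gaussian mixture model. For normalized whitened means, the answer at every noise level is the information of the regular simplex. Under a large bound $M$ on the squared norms, it is asymptotically $K\min\{s/2,(\log M)/M\}$. Certifying more than $\log(K+1)$ nats therefore requires a statistic or an assumption that excludes the simplex, which the covariance and the norms cannot do.

---

# Appendix

## Table of Contents

- Appendix A states the known tools.
- Appendix B proves Theorem 1 on the function $\psi_s$.
- Appendix C reduces unequal component covariances to a common one.
- Appendix D proves Theorems 2 and 3.
- Appendix E proves Theorem 4 and Corollary 5.

## A Known Lemmas

**Lemma A.1** (Brascamp–Lieb [16], in Ball's form [11]). *Let $v_i\in\mathbb R^d$ be finitely many unit vectors, and let $c_i>0$ satisfy $\sum_ic_iv_iv_i^\top\preceq\mathrm{Id}$. For bounded measurable $\phi_i:\mathbb R\to[0,\infty)$,*
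$$\mathbb E\prod_i\phi_i(\langle v_i,G\rangle)^{c_i}\le\prod_i\big(\mathbb E\phi_i(g)\big)^{c_i}.$$

*Proof.* When $\sum_ic_iv_iv_i^\top=\mathrm{Id}$, the cited theorem states that
$$\int\prod_if_i(\langle v_i,x\rangle)^{c_i}\,dx\le\prod_i\Big(\int f_i\Big)^{c_i}$$
for nonnegative integrable $f_i$. Take $f_i$ to be $\phi_i$ times the standard normal density, and use $\sum_ic_i=d$ and $\sum_ic_i\langle v_i,x\rangle^2=\|x\|^2$. In general, complete the sum using a spectral decomposition of $\mathrm{Id}-\sum_ic_iv_iv_i^\top$, and give each added vector the function $\phi\equiv1$. ∎

The next lemma combines a standard identity with an integral representation of the logarithm. See [17] for other uses of such representations.

**Lemma A.2.** *For vectors $y_1,\dots,y_N$, let $Q=\sum_i\pi_i\exp(\langle y_i,G\rangle-\|y_i\|^2/2)$. Then*
$$I(T;y_T+G)=\tfrac12\mathbb E\|y_T\|^2-\mathbb E[Q\log Q],$$
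$$\mathbb E[Q\log Q]=\int_0^\infty\big(\mathbb Ee^{-\lambda Q}-e^{-\lambda}\big)\frac{d\lambda}{\lambda^2}\ \ge0 .$$

*Proof.* The mean relative entropy of the components from $\mathcal N(0,\mathrm{Id})$ is $\frac12\mathbb E\|y_T\|^2$. The relative entropy of the mixture is $\mathbb E[Q\log Q]$. Their difference is the mutual information. Next, for $z>0$,
$$z\log z-z+1=\int_0^\infty\big(e^{-\lambda z}-e^{-\lambda}+\lambda(z-1)e^{-\lambda}\big)\frac{d\lambda}{\lambda^2}.$$
Indeed, both sides have second derivative $1/z$, and both have value and derivative zero at $z=1$. The integrand is nonnegative by convexity. Apply Tonelli's theorem and $\mathbb EQ=1$. ∎

## B The Information of a Simplex: Proof of Theorem 1

### B.1 An Integral Formula

Let $\Phi_a=-\log\Lambda_a$. This is an increasing concave bijection of $[0,\infty)$ with $\Phi_a'(0)=1$. For $a,\kappa>0$, define
$$\theta(a,\kappa)=\Phi_a'\big(\Phi_a^{-1}(\kappa/a)\big)\in(0,1].$$

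The variable $L_a$ has the law of a geometric Brownian motion at time $a$. Itô's formula gives
$$\partial_a\Lambda_a(t)=\tfrac12t^2\Lambda_a''(t),\qquad\Lambda_0(t)=e^{-t}. \tag{7}$$
Substitute $\lambda=nt$ in (3). By (7) and Tonelli's theorem, the integral in (3) equals
$$\frac12\int_0^{sn}\!\!\int_0^\infty\Lambda_a^r\Lambda_a''\,dt\,da=\frac12\int_0^{sn}\Big(1-r\int_0^\infty e^{-n\Phi_a}(\Phi_a')^2\,dt\Big)da .$$
Here we integrated by parts, using $\Lambda_a'(0)=-1$ and $\Lambda_a'(\infty)=0$. Substituting $a=\sigma n$ and $y=n\Phi_a(t)$ gives
$$\psi_s(r)=\frac r2\int_0^s\!\!\int_0^\infty e^{-y}\,\theta\big(\sigma(1+r),\sigma y\big)\,dy\,d\sigma. \tag{8}$$
For integer $r$, this is a form of the I-MMSE relation [18]. All of part (i) follows from (8) and the next lemma.

### B.2 Monotonicity

**Lemma B.1.** *For each $\kappa>0$, the function $a\mapsto\theta(a,\kappa)$ is nonincreasing.*

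*Proof.* Put $F(a,x)=\Phi_a(e^x)$. In this proof, primes denote derivatives in $x$, and a subscript $+$ denotes evaluation at $(a,x+a)$. Set
$$h=F',\qquad q=h_+-h.$$
Both $F$ and $h$ lie in $(0,e^x]$, so they vanish as $x\to-\infty$.

*Step 1: two identities.* A shift of $g$ gives $\mathbb E[L_ae^{-tL_a}]=\Lambda_a(e^at)$. Hence $h=\exp(x+F-F_+)$, and
$$h'=h(1-q). \tag{9}$$
Equation (7) becomes $\partial_aF=\frac12(h'-h^2-h)$. With (9), this gives
$$\partial_aF=-\tfrac12hh_+. \tag{10}$$

*Step 2: $h$ is convex in $x$.* This is a third-cumulant inequality of the type studied in [19], and we give a direct proof. We have
$$e^{-F}=(2\pi a)^{-1/2}\int e^{-U(z)}dz,\qquad U(z)=\frac{(z-x+a/2)^2}{2a}+e^z.$$
Let $\rho\propto e^{-U}$ be the corresponding probability density, with mean $m$ and third central moment $m_3$. Differentiating three times in $x$ gives $h''=-m_3/a^3$.

For a constant $\beta$, we have $U(m+y)-U(m-y)=\beta y+2e^m\sinh y$. After division by $y$, this increases to infinity on $y>0$. So there is $y_0\ge0$ such that $d(y)=\rho(m+y)-\rho(m-y)$ is nonnegative on $(0,y_0)$ and nonpositive on $(y_0,\infty)$. Since $\int_0^\infty y\,d(y)\,dy=0$,
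$$m_3=\int_0^\infty y\,(y^2-y_0^2)\,d(y)\,dy\le0 .$$

*Step 3: an upper bound on $F$.* The function $h$ is positive and convex, and it vanishes at $-\infty$. It is therefore nondecreasing, and convexity gives
$$0\le q\le a\,h_+'\le q_+. \tag{11}$$
By (9) and (11), $h_+'/h_+=1-q_+\le1-q=h'/h$. Thus $2hh_+'\le(hh_+)'$. Integrating $h=h'+hq$ yields
$$F=h+\int_{-\infty}^xhq\ \le\ h+a\int_{-\infty}^xhh_+'\ \le\ h+\frac a2hh_+.$$
Using (11) twice and then (9) at $x+a$, we obtain
$$\frac{2qF}{ah}\le\frac qa(2+ah_+)\le2h_+'+ah_+'h_+\le2h_+'+q_+h_+=h_++h_+'. \tag{12}$$

*Step 4: differentiation.* Define $x(a)$ by $aF(a,x(a))=\kappa$, so that $\theta=he^{-x}$ at $x=x(a)$. By (10),
$$\frac{dx}{da}=\frac{h_+}2-\frac F{ah},\qquad\partial_ah=-\tfrac12(h'h_++hh_+').$$
Together with (9), this gives
$$\frac d{da}\log\theta=\frac{\partial_ah}h-q\frac{dx}{da}=\frac{qF}{ah}-\frac{h_++h_+'}2 .$$
The right side is nonpositive by (12). ∎

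### B.3 Integer Dimensions

Let $n=M+1$ and $a=sn$. Apply Lemma A.2 to (2) with uniform $p$. Then $Q=\frac1n\sum_jL^{(j)}$, where the $L^{(j)}$ are independent copies of $L_a$. Thus $\mathbb Ee^{-\lambda Q}=\Lambda_a(\lambda/n)^n$, and the information is $\psi_s(M)$. It is at most $H(T)=\log n$, and at most $sM/2$ by part (i).

Symmetry, a Gaussian shift and Jensen's inequality give
$$\mathbb E[Q\log Q]=\mathbb E\log\frac{e^aL^{(1)}+\sum_{j\ge2}L^{(j)}}n\le\mathbb E\log\Big(1+\frac{e^aL_a}n\Big)\le\log2+\Big(\frac a2-\log n\Big)_++\sqrt a .$$
So $\psi_s(M)\ge\min\{a/2,\log n\}-\log2-\sqrt a$. By monotonicity in $s$, we may replace $a$ on the right by $\min\{a,2\log n\}$. Hence
$$\psi_s(M)\ge\min\{sM/2,\log n\}-\log2-\sqrt{2\log n}. \tag{13}$$

For $sM\le\frac12\log n$, apply Lemma A.2 instead to the centered vectors $y_j=\sqrt s\,\mu_j$, whose inner products are $sM$ and $-s$. For the resulting $Q$,
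$$\mathbb E[Q\log Q]\le\mathbb EQ^2-1=\frac{e^{sM}+Me^{-s}}n-1\le\frac{e^{sM}-1}n\le\frac{sM}{\sqrt n}.$$
Therefore
$$\psi_s(M)\ge\frac{sM}2\Big(1-\frac2{\sqrt n}\Big)\qquad\text{when }sM\le\tfrac12\log n. \tag{14}$$
Use (14) in its range. Outside it, use (13), where the minimum is at least $\frac14\log n$. This proves part (ii). ∎

## C Unequal Component Covariances

**Lemma C.1.** *If $b>0$ and $0\preceq\Sigma_i\preceq b\,\mathrm{Id}$ for all $i$, then*
$$I(T;Z)\ge I(T;\mu_T+\sqrt b\,G).$$
*The inequality is strict if $S\succ0$ and some $\Sigma_i\ne b\,\mathrm{Id}$.*

*Proof.* Put $A_i=b\,\mathrm{Id}-\Sigma_i\succeq0$ and $\Sigma_i(\tau)=\Sigma_i+\tau A_i$ for $\tau\in[0,1]$. Let $J(\tau)$ be the information of the mixture with these covariances. For $\tau>0$ they are nonsingular. Write $\rho_i$ for the component densities, and set
$$\rho=\sum_i\pi_i\rho_i,\qquad w_i=\pi_i\rho_i/\rho,\qquad B_i=\Sigma_i(\tau)^{-1}.$$
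Let $V(z)\succeq0$ be the covariance of the vectors $\nabla\log\rho_j(z)$ under the weights $w_j(z)$. Direct differentiation gives
$$\partial_\tau\rho_i=\tfrac12\operatorname{tr}(A_i\nabla^2\rho_i),\qquad\nabla^2\log\frac{\rho_i}\rho=-B_i+\sum_jw_jB_j-V .$$

The function $\log(\rho_i/\rho)$ and its first two spatial derivatives grow at most quadratically, locally uniformly in $\tau$. We may therefore differentiate under the integral and integrate by parts twice:
$$J'(\tau)=\sum_i\pi_i\int\partial_\tau\rho_i\,\log\frac{\rho_i}\rho=-\frac12\int\rho\Big[\sum_{i,j}w_iw_j\operatorname{tr}\big(A_i(B_i-B_j)\big)+\sum_iw_i\operatorname{tr}(A_iV)\Big].$$
The second sum is nonnegative. Since $B_i-B_j=(1-\tau)B_i(A_i-A_j)B_j$, symmetrizing the first sum turns it into
$$\frac{1-\tau}2\sum_{i,j}w_iw_j\big\|B_i^{1/2}(A_i-A_j)B_j^{1/2}\big\|_F^2\ \ge0 .$$
Thus $J$ is nonincreasing on $(0,1]$.

To include $\tau=0$, let $J_\varepsilon$ be the same function with $\varepsilon\,\mathrm{Id}$ added to every covariance. The calculation above applies to $J_\varepsilon$ on all of $[0,1]$. Together with data processing, it gives $J(0)\ge J_\varepsilon(0)\ge J_\varepsilon(1/2)$. Letting $\varepsilon\to0$ yields $J(0)\ge J(1/2)\ge J(1)$.

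For strictness, let $0<\tau<1$. If the $A_i$ are not all equal, the first sum is positive. If they all equal some $A\ne0$, the $B_i$ have a common value $B$, and $V=B\operatorname{Cov}_w(\mu)B$. This matrix is positive definite, because all $w_i>0$ and $S\succ0$ implies that the means affinely span $\mathbb R^K$. The second sum is then positive. In both cases $J(1/2)>J(1)$. ∎

## D The Leverage Bound and Its Equality Cases

**Proposition D.1.** *Let $x_i\in\mathbb R^K$ satisfy $\sum_i\pi_ix_i=0$ and $\sum_i\pi_ix_ix_i^\top\preceq\mathrm{Id}$. Put $n_i=1+\|x_i\|^2$. Then*
$$\begin{aligned}I(T;\sqrt s\,x_T+G)&\ge\frac s2\sum_i\pi_in_i-\int_0^\infty\Big(\prod_i\Lambda_{sn_i}(\lambda/n_i)^{\pi_in_i}-e^{-\lambda}\Big)\frac{d\lambda}{\lambda^2}\\&\ge\sum_i\pi_i\,\psi_s(\|x_i\|^2).\end{aligned} \tag{15}$$
*The first inequality is an equality for every weighted simplex.*

*Proof.* Following Ball [11], lift to $\tilde x_i=(x_i,1)\in\mathbb R^{K+1}$. The extra coordinate of $\sqrt s\,\tilde x_T+G$ is independent of $T$ and of the other coordinates, so the information is unchanged. Set $v_i=\tilde x_i/\sqrt{n_i}$ and $c_i=\pi_in_i$. Because the $x_i$ are centered,
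$$\sum_ic_iv_iv_i^\top=\begin{pmatrix}\sum_i\pi_ix_ix_i^\top&0\\0&1\end{pmatrix}\preceq\mathrm{Id}.$$

Let $Q$ be as in Lemma A.2 with $y_i=\sqrt s\,\tilde x_i$. For $\lambda>0$,
$$e^{-\lambda Q}=\prod_i\phi_i(\langle v_i,G\rangle)^{c_i},\qquad\phi_i(z)=\exp\Big(-\frac\lambda{n_i}e^{\sqrt{sn_i}\,z-sn_i/2}\Big).$$
Lemma A.1 and the weighted arithmetic–geometric mean inequality give
$$\mathbb Ee^{-\lambda Q}\le\prod_i\Lambda_{sn_i}(\lambda/n_i)^{\pi_in_i}\le\sum_i\pi_i\Lambda_{sn_i}(\lambda/n_i)^{n_i}. \tag{16}$$
Inserting these bounds into Lemma A.2 and using (3) proves (15).

For a weighted simplex, the $v_i$ are orthonormal and every $c_i$ equals one. The first inequality in (16) is then an equality by independence. ∎

### D.1 Proof of Theorem 2

By Lemma C.1, we may assume $Z=\mu_T+\sqrt b\,G$. Put $x_i=S_\gamma^{-1/2}\mu_i$ and $s=\gamma/b$. The $x_i$ are centered, their covariance is at most $\mathrm{Id}$, and $\|x_i\|^2=\ell_i$. Moreover,
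$$\sqrt s\,S_\gamma^{-1/2}Z=\sqrt s\,x_T+\sqrt\gamma\,S_\gamma^{-1/2}G .$$
The noise on the right has covariance $\gamma S_\gamma^{-1}\preceq\mathrm{Id}$, so adding independent Gaussian noise makes it standard. Data processing and Proposition D.1 give (4).

If $\|\mu_i\|^2\le\gamma M$, then $\ell_i\le M$. Theorem 1(i) gives $\psi_s(\ell_i)\ge\ell_i\psi_s(M)/M$, and averaging proves (5). ∎

### D.2 Proof of Theorem 3

In both parts, $\operatorname{tr}S=K$ and $S\succeq\mathrm{Id}$, so $S=\mathrm{Id}$. Apply Lemma C.1 with $b=1/s$, and then Proposition D.1 with $x_i=\mu_i$. The first lower bound in (15) depends only on the distribution of $\|\mu_T\|$, and it is attained by $\Delta_p$. This proves (ii). Taking $p$ uniform proves the inequality in (i). The mixtures described in (i) attain it, because merging identical components does not change the information.

Suppose conversely that equality holds in (i), and let $n=K+1$. Lemma C.1 forces $\Sigma_i=\mathrm{Id}/s$ for all $i$. The gap in the first inequality of (16) is continuous and nonnegative, and its integral against $\lambda^{-2}d\lambda$ is zero. So $\mathbb Ee^{-\lambda Q}=\Lambda_{sn}(\lambda/n)^n$ for all $\lambda$. Comparing second derivatives at zero gives
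$$\mathbb EQ^2=1+\frac{e^{sn}-1}n. \tag{17}$$

Let $T'$ be an independent copy of $T$, and put $W=\langle\tilde x_T,\tilde x_{T'}\rangle$. Then
$$\mathbb EQ^2=\mathbb Ee^{sW},\qquad W\le n,\qquad\mathbb EW=1,\qquad\mathbb EW^2=n.$$
As in Bennett's inequality [20], we use that $(e^y-1-y)/y^2=\int_0^1(1-t)e^{ty}dt$ is strictly increasing. It follows that
$$e^{sW}\le1+sW+\frac{e^{sn}-1-sn}{n^2}W^2,$$
with equality only when $W\in\{0,n\}$. The expectation of the right side equals the right side of (17). Hence $W\in\{0,n\}$ almost surely.

Any two lifted means are therefore equal or orthogonal. Since $\sum_i\pi_i\tilde x_i\tilde x_i^\top=\mathrm{Id}$ and $\|\tilde x_i\|^2=n$, there are exactly $n$ distinct ones, each with total probability $1/n$. The corresponding means have squared norm $K$ and mutual inner products $-1$, so they form a regular simplex. ∎

## E Bounded Norms and Nonzero Loss

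### E.1 Proof of Theorem 4

The lower bound is (5) with $\gamma=1$ and $b=1/s$, since then $K_\gamma=K$.

For the upper bound, let $n=M+1$ and $p=(1/n,\dots,1/n,1-K/n)\in\mathbb R^{K+1}$. Every $p_j$ is at least $1/n$, so the means of $\Delta_p$ have squared norm at most $M$. Lemma A.2 gives $I(\Delta_p)\le sK/2$.

We next obtain $\Delta_p$ by merging vertices of a larger regular simplex. Let $J$ be uniform on $\{1,\dots,n\}$, let $Y=\sqrt{sn}\,e_J+G$, and put $T=\min\{J,K+1\}$. Given $T=j$, the vector
$$\Big(Y_1,\dots,Y_K,\ (n-K)^{-1/2}\sum_{l>K}Y_l\Big)$$
has law $\mathcal N(\sqrt{s/p_j}\,e_j,\mathrm{Id})$. By (2) and data processing,
$$I(\Delta_p)\le I(T;Y)=\sum_{j=1}^{K+1}p_j\,D_{\mathrm{KL}}(P_{Y\mid T=j}\,\|\,P_Y).$$
For $j\le K$, the divergence equals $I(J;Y)=\psi_s(M)$ by symmetry. For $j=K+1$, it is at most $\log(1/p_{K+1})$, because $P_Y\ge p_{K+1}P_{Y\mid T=K+1}$. Since $x\log(1/x)\le1-x$,
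$$I(\Delta_p)\le\frac Kn\big(\psi_s(M)+1\big)\le\frac KM\big(\psi_s(M)+1\big).$$

Now let $n\ge16$. If $sM\le\frac12\log n$, then (14) bounds the ratio of the two bounds by
$$(1-2/\sqrt n)^{-1}\le1+4/\sqrt n\le1+8/\log n.$$
Otherwise, (14) at the endpoint of its range and monotonicity in $s$ give $\psi_s(M)\ge\frac18\log n$. The ratio is then at most $1+1/\psi_s(M)\le1+8/\log n$. Equation (6) follows from Theorem 1(ii). ∎

### E.2 Proof of Corollary 5

(i) For a symmetric matrix $A$, let $\operatorname{tr}_+A$ be the sum of its positive eigenvalues. Since $\operatorname{tr}_+A=\max_{0\preceq B\preceq\mathrm{Id}}\operatorname{tr}(AB)$, this function is monotone and subadditive.

Take $\gamma=1-b$. From $S\succeq\Sigma_Z-b\,\mathrm{Id}$ we get $\gamma\,\mathrm{Id}-S\preceq\mathrm{Id}-\Sigma_Z$. Write $\Sigma_Z=D+E$, where $D$ is its diagonal part. Then
$$\gamma(K-K_\gamma)=\operatorname{tr}_+(\gamma\,\mathrm{Id}-S)\le\operatorname{tr}_+(\mathrm{Id}-D)+\operatorname{tr}_+(-E).$$
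The first term is at most $2Kv$, because $(1-x)_+\le2(1-\sqrt x)_+$ for $x\ge0$. Since $E$ has trace zero, the second term is half its nuclear norm, which is at most $\frac12\sqrt K\|E\|_F=\frac K2\sqrt c$. Substituting into (5) proves the claim.

(ii) For an integer $1\le M\le P$, take $\gamma=R^2/M$. We have $\operatorname{tr}S=R^2$, $\operatorname{tr}(S^2)\le R^4/P$ and $\min\{x,1\}\ge x-x^2/4$. Hence $K_\gamma\ge M-M^2/(4P)$, and (5) gives
$$I(T;Z)\ge\Big(1-\frac M{4P}\Big)\psi_{R^2/(bM)}(M).$$
The choice $M=P$ gives $\frac34I_P$. For large $P$, choose $M=\lceil P/\log P\rceil$. By Theorem 1(ii), the right side is at least
$$\big(1-O(1/\sqrt{\log P})\big)\min\{R^2/(2b),\log(P+1)\},$$
and the minimum is at least $I_P$.

Finally, the hypothesis implies $P\le K$ by the Cauchy–Schwarz inequality, so a regular $P$-dimensional simplex of radius $R$ fits in $\mathbb R^K$. The covariance of its means has exactly $P$ nonzero eigenvalues, all equal, so it satisfies the hypotheses. The other $K-P$ coordinates are independent noise, and Theorem 1(ii) shows that its information is $I_P$. ∎
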